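# The square root barrier in error bound analysis for vector equilibrium problems with a polyhedral ordering cone

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately one can estimate the distance $d$ from a feasible point to the solution set of a vector equilibrium problem ordered by a polyhedral cone. We consider strongly monotone Lipschitz vector variational inequalities on compact convex subsets of $\mathbb R^n$, without assuming that the scalar components have a common solution. For normalized data, the regularized gap function gives an estimate between $d$ and a constant times $\sqrt d$. Unless P = NP, no polynomial-time estimate lies between $d$ and $2^{\mathrm{poly}(n)}d^\theta$ with $\theta>1/2$, even for two criteria with identity Jacobians on a polytope. Consequently the Moreau–Yosida gap function is NP-hard to approximate within $2^{\mathrm{poly}(n)}$. We also find the unconditional cost of improving on the square root when the constraint set is accessed through a convex minimization oracle. For a fixed cone in $\mathbb R^m$, $m\ge2$, normalized data and $8R^2\le r\le R/10$, distinguishing $d\le r$ from $d\ge R$ takes $\Theta((r/R^2)^{(m-1)/2})$ calls in the worst case. Finally, we give an application to a vector network equilibrium problem.

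**Keywords** Vector equilibrium problem · Regularized gap function · Error bound · Polyhedral cone · Oracle complexity

**Mathematics Subject Classification** 90C33 · 90C29 · 90C60

## 1 Introduction

Equilibrium problems provide a common format for optimization, variational inequalities and traffic assignment. An error bound for such a problem estimates the distance from a feasible point to the solution set by a computable quantity. Its value as a stopping rule depends on two things: the cost of computing it, and the amount by which it overestimates the distance.

For a variational inequality with operator $h$ on a set $K$, Fukushima [9] regularized the gap function of Auslender [2] to
$$\Upsilon(x)=\sup_{y\in K}\{\langle h(x),x-y\rangle-\gamma\|x-y\|^2\}.$$
Yamashita and Fukushima [22] studied its Moreau–Yosida envelope. Under strong monotonicity, a multiple of $\sqrt{\Upsilon(x)}$ bounds the distance $d$ to the solution. This estimate can be of order $\sqrt d$. In the scalar Lipschitz case the loss is avoidable, since a single projection gives an estimate of order $d$ (Pang [18]).

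Gap functions for vector problems have been developed in [4, 11, 21], among other works. Hung, Novo and Tam [12] treated vector equilibrium problems ordered by a polyhedral cone. They bounded $d$ by the square roots of a regularized gap function $\Omega$ and of its Moreau–Yosida envelope $\Delta$. Besides strong monotonicity, they assumed that the scalar problems associated with the rows of the cone matrix have a common solution. This hypothesis reduces the solution set to one point, and scalarization removes it (Theorem 3.1). What remains to be decided is whether the resulting estimate can be improved as in the scalar case.

On the computational side, fitting parameters by the distance to a solution set is known to be NP-hard in inverse optimization [1], and gap-type losses serve there as tractable substitutes [15]. One-parameter linear and quadratic programs can have exponentially long solution paths [10, 16], and such paths can encode NP-hard questions [6, 20]. We are not aware of earlier work that identifies the best accuracy attainable by an efficient error estimate for a strongly monotone vector problem.

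In this paper we identify it for strongly monotone Lipschitz vector variational inequalities in Euclidean space, with no common solution assumed.

- Unless P = NP, the exponent $1/2$ delivered by $\sqrt\Omega$ is optimal among all polynomial-time estimates, for every rational cone with at least two criteria. The function $\Delta$ is always comparable to $d^2$, but it is NP-hard to approximate (Theorem 3.2).
- In an oracle model and for normalized data, the cost of distinguishing $d\le r$ from $d\ge R$ is governed by $r/R^2$. For a fixed cone we determine it up to constant factors. For the Pareto cone with many criteria we determine it up to a constant factor in the exponent. The ranges of $r$ and $R$ are given in Theorems 3.3 and 3.4.

Section 2 fixes the setting, and Section 3 contains these results. Section 4 treats network equilibria, where the geometry of the flow set permits a better estimate. Section 5 concludes.

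## 2 Preliminaries and notations

All norms are Euclidean unless indicated otherwise, and $P_C$ is the projection onto $C$. Let $A\in\mathbb R^{p\times m}$ have rank $m$ and rows $a_1,\dots,a_p$, and put $\mathcal G_A=\{z:Az\ge0\}$. As in [12], the row sums of $A$ are positive. Rescaling the rows does not change the cone, so we assume throughout that **each row sum equals 1**.

Let $C\subset\mathbb R^n$ be nonempty, compact and convex. Given operators $T^1,\dots,T^m:C\to\mathbb R^n$, set $F(x,y)=(\langle T^j(x),y-x\rangle)_{j=1}^m$. We study the problem
$$\text{find }x\in C\text{ such that }F(x,y)\notin-\operatorname{int}\mathcal G_A\quad\text{for all }y\in C.\tag{1}$$
Its solution set is $S$, and $d(x)$ denotes the distance from $x$ to $S$. For $\lambda$ in the unit simplex $\Lambda\subset\mathbb R^p$, write
$$V_i=\sum_j a_{ij}T^j,\qquad V_\lambda=\sum_i\lambda_iV_i .$$
Thus $x\in S$ means that $\max_i\langle V_i(x),y-x\rangle\ge0$ for all $y\in C$. We impose the following hypothesis, with $0<\xi\le L$ and $\kappa=L/\xi$.

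$(\mathcal H_V)$: On $C$, each $V_i$ is strongly monotone with modulus $\xi$, is $L$-Lipschitz, and has norm at most $M$.

The monotonicity requirement is condition $(\mathcal H_F)_2$ of [12]. For $\gamma,\delta>0$, the gap functions of [12] with quadratic regularizers are
$$\Omega_\gamma(x)=\max_{y\in C}\Big\{\min_i\langle V_i(x),x-y\rangle-\gamma\|x-y\|^2\Big\},$$
$$\Delta_{\gamma,\delta}(x)=\inf_{u\in C}\{\Omega_\gamma(u)+\delta\|x-u\|^2\}.$$

The next facts are standard consequences of the minimax theorem and of the existence theorem for variational inequalities; see [8, 14, 21].

**Proposition 2.1** *Assume $(\mathcal H_V)$. For each $\lambda\in\Lambda$ there is a unique $y_\lambda\in C$ with $\langle V_\lambda(y_\lambda),z-y_\lambda\rangle\ge0$ for all $z\in C$. The set $S$ is compact and equals $\{y_\lambda:\lambda\in\Lambda\}$. Moreover,*
$$\Omega_\gamma(x)=\min_{\lambda\in\Lambda}\max_{y\in C}\{\langle V_\lambda(x),x-y\rangle-\gamma\|x-y\|^2\}.\tag{2}$$

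The lower bounds of Section 3 use only the following very well conditioned problems.

**Definition 2.1** Problem (1) is *standard* if $C$ lies in the unit ball and $T^j(x)=x-b_j$, where the vectors $q_i=\sum_ja_{ij}b_j$ have norm at most 1.

A standard problem satisfies $(\mathcal H_V)$ with $\xi=L=1$ and $M=2$. Its solution set is
$$S=P_C(\operatorname{conv}\{q_1,\dots,q_p\}).\tag{3}$$

**Remark 2.1** For any affine map $\Phi:\mathbb R^m\to\mathbb R^n$, we obtain $q_i=\Phi(a_i)$ by taking $b_j$ to be the image of the $j$th unit vector. The rows of $A$ span a polytope of dimension $m-1$. Hence, when $m\ge2$, the convex hull in (3) can be made equal to any prescribed segment.

**Definition 2.2** An *oracle call* submits a lower semicontinuous convex function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. The oracle returns the least-norm minimizer of $g$ on $C$, or reports that $g\equiv+\infty$ on $C$.

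Let $0<r<R$. An *$(r,R)$-test* is a possibly randomized algorithm that knows $x\in C$, $A$, the operators and the constants in $(\mathcal H_V)$, and accesses $C$ only through the oracle. With probability at least $2/3$, it must answer "near" if $d(x)\le r$ and "far" if $d(x)\ge R$. Its *cost* is its worst-case number of calls.

A projection onto $C$ costs one call, and so does an evaluation of $\Omega_\gamma$.

## 3 Main results

We begin with the accuracy of the two gap functions. The lower estimates below are those of [12], freed from the common solution hypothesis by the usual scalarization argument. They are included as the benchmark for what follows.

**Theorem 3.1** *Assume $(\mathcal H_V)$ and put $c_\gamma=\max_{0\le t\le1}(\xi t-\gamma t^2)>0$. For every $x\in C$,*
$$c_\gamma d(x)^2\le\Omega_\gamma(x)\le Md(x)+\frac{L^2}{4\gamma}d(x)^2,\tag{4}$$
$$\frac{c_\gamma\delta}{c_\gamma+\delta}\,d(x)^2\le\Delta_{\gamma,\delta}(x)\le\delta\,d(x)^2.\tag{5}$$

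*Proof* Let $\lambda$ attain the minimum in (2). Strong monotonicity gives $\langle V_\lambda(x),x-y_\lambda\rangle\ge\xi\|x-y_\lambda\|^2$. Taking $y=x+t(y_\lambda-x)$ proves the first inequality in (4).

For arbitrary $\lambda\in\Lambda$ and $u,z\in C$,
$$\langle V_\lambda(u),u-z\rangle\le\langle V_\lambda(y_\lambda),u-y_\lambda\rangle+L\|u-y_\lambda\|\,\|u-z\|.$$
Subtract $\gamma\|u-z\|^2$, maximize over $z$ and use (2). This gives
$$\Omega_\gamma(u)\le\langle V_\lambda(y_\lambda),u-y_\lambda\rangle+\frac{L^2}{4\gamma}\|u-y_\lambda\|^2.\tag{6}$$
With $u=x$ and $y_\lambda$ a nearest solution, we obtain the second inequality in (4).

The lower estimate in (5) follows from (4), the inequality $d(x)\le d(u)+\|x-u\|$ and the Cauchy–Schwarz inequality. For the upper estimate, take $u$ to be a nearest solution. □

For standard problems $d(x)\le2$, so (4) yields
$$d(x)\le\sqrt{2\Omega_{1/2}(x)}\le\sqrt{6\,d(x)}.\tag{7}$$
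For rational data on a polytope, $\Omega_{1/2}(x)$ is the value of a convex quadratic program. It is therefore computable in polynomial time [13].

**Example 3.1** Let $m=p=1$, $C=[0,1]$ and $T^1(x)=x+1$. Then $d(x)=x$ and $\Omega_{1/2}(x)=x+x^2/2$. Thus the estimate (7) can really be of order $\sqrt{d(x)}$.

**Remark 3.1** Suppose that the problems for $V_1,\dots,V_p$ have a common solution, which is hypothesis $(\mathcal H_F)_1$ of [12]. Then $S$ is a singleton by Proposition 2.1. The residual $e(x)=\|x-P_C(x-V_1(x)/L)\|$ satisfies
$$e(x)/3\le d(x)\le2\kappa\,e(x);$$
see [18] and [8, Theorem 2.3.3]. Under that hypothesis, one projection removes the square root loss. Our lower bounds necessarily concern the class of problems in which the hypothesis is not imposed.

We now show that no efficient substitute for this residual exists in general. The first lemma runs through all truth assignments along one curve, by iterating the tent map. Encoding a search in a one-parameter program is an idea used in [6, 20]. The additional point here is the scaling in Lemma 3.2, which separates distances of orders $R$ and $R^2$ while keeping the data bounded.

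**Lemma 3.1** *Consider a formula in conjunctive normal form with $\nu\ge1$ variables and $\ell\ge1$ nonempty clauses. Put $n=\nu+\ell+1$ and $\beta=2^{\nu+1}$. One can construct in polynomial time functions $\varphi_j:\mathbb R^j\to\mathbb R$, $1\le j\le n$, each a minimum of rational affine functions and $\beta$-Lipschitz for the maximum norm, such that the recursion*
$$w_0(t)=t,\qquad w_j(t)=\varphi_j(w_0(t),\dots,w_{j-1}(t))$$
*has the following properties:*

(a) *$w_j(t)\in[0,1]$ for all $j$ and all $t\in[0,1]$;*

(b) *if the formula is unsatisfiable, then $w_n(t)=1$ for all $t\in[0,1]$;*

(c) *if it is satisfiable, then $w_n(t)=0$ for some $t\in[0,1]$.*

*Proof* Number the variables $0,\dots,\nu-1$, and put
$$\varphi_j=\min\{2w_{j-1},\,2-2w_{j-1}\},\qquad1\le j\le\nu-1.$$
Give variable $j$ the value $w_j$ and its negation the value $1-w_j$. For the $k$th clause, let $\varphi_{\nu-1+k}$ be the minimum, over its literals, of one minus the value of the literal. Finally, set
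$$\varphi_{n-1}=\min\{\tfrac12+\beta^{-1},\,1-w_\nu,\dots,1-w_{n-2}\},\qquad
\varphi_n=\min\{1,\,1+\beta(\tfrac12-w_{n-1})\}.$$
The Lipschitz bound and (a) are immediate.

If $w_n(t)<1$, then $w_{n-1}(t)>1/2$, so every clause has a literal of value greater than $1/2$. Declaring variable $j$ true exactly when $w_j(t)>1/2$ satisfies the formula. This proves (b).

Given a satisfying assignment, choose $w_{\nu-1}=3/4$ or $1/4$ according as the last variable is true or false. Going backwards, choose $w_{j-1}=1-w_j/2$ if variable $j-1$ is true, and $w_{j-1}=w_j/2$ otherwise. These numbers satisfy the recursion with $t=w_0$. Each $w_j$, $j<\nu$, lies on the prescribed side of $1/2$ and is an odd multiple of $2^{j-\nu-1}$. Hence $|w_j-1/2|\ge\beta^{-1}$. Every clause then has a literal of value at least $1/2+\beta^{-1}$, so $w_n(t)=0$. □

**Lemma 3.2** *Fix a rational matrix $A$ with $m\ge2$. In the setting of Lemma 3.1, let $B=4\beta+1$ and $K=5nB^n$. Given a rational $R$ with $0<R\le1/(2K)$, one can construct in polynomial time a rational standard problem on a polytope $C\subset\mathbb R^{n+1}$, and a point $x\in C$, such that*
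$$d(x)\ge R\ \text{ if the formula is unsatisfiable},\qquad d(x)\le KR^2\ \text{ if it is satisfiable}.$$

*Proof* Put $\rho=5B^nR^2\le R/(2n)$ and $D=\operatorname{diag}(\rho,\dots,\rho,R)$. Define
$$W=\{w\in[0,1]^{n+1}:w_j\le\varphi_j(w_0,\dots,w_{j-1}),\ 1\le j\le n\},\qquad C=DW.$$
Then $C$ is a polytope in the unit ball, described by polynomially many inequalities. By Remark 2.1, we may arrange that $\operatorname{conv}\{q_i\}$ is the segment
$$q(\zeta)=\frac\rho2D^{-1}(\zeta,B^{-1},\dots,B^{-n}),\qquad-1\le\zeta\le1.$$
This segment also lies in the unit ball. We have $P_C(q(\zeta))=Dw$, where $w$ is the minimizer on $W$ of
$$f_\zeta(w)=\frac12\|Dw\|^2-\frac\rho2\Big(\zeta w_0+\sum_{j=1}^nB^{-j}w_j\Big).$$
We claim that
$$S=\{Dw(t):0\le t\le1\}.\tag{8}$$

Let $w\in W$, let $\hat w=w(w_0)\in W$, and put $e_j=|\hat w_j-w_j|$, so that $e_0=0$. For $j\ge1$, write
$$\hat w_j-w_j=\big(\varphi_j(w)-w_j\big)+\big(\varphi_j(\hat w)-\varphi_j(w)\big),$$
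where $\varphi_j$ is applied to the first $j$ coordinates. The first bracket is nonnegative. The second has absolute value at most $\beta\sum_{i<j}e_i$. Therefore
$$\hat w_j-w_j\ge e_j-2\beta\sum_{i<j}e_i.$$
Since $\sum_{j>i}B^{-j}\le B^{-i}/(4\beta)$, summation gives
$$\sum_{j=1}^nB^{-j}(\hat w_j-w_j)\ge\frac12\sum_{j=1}^nB^{-j}e_j\ge\frac{B^{-n}}2\|\hat w-w\|_1.$$
On the unit cube, $\frac12\|Dw\|^2$ is $R^2$-Lipschitz for $\|\cdot\|_1$. Consequently
$$f_\zeta(w)-f_\zeta(\hat w)\ge\Big(\frac{\rho B^{-n}}4-R^2\Big)\|\hat w-w\|_1=\frac{R^2}4\|\hat w-w\|_1.$$
Thus the minimizer of each $f_\zeta$ lies on the curve $t\mapsto w(t)$.

By induction, $w_j(t)$ is $\beta^j$-Lipschitz. Hence the function $t\mapsto f_\zeta(w(t))+\rho\zeta t/2$ has Lipschitz constant at most
$$R^2\sum_{j=0}^n\beta^j+\frac\rho2\sum_{j=1}^n(\beta/B)^j\le\frac\rho{10}+\frac\rho6<\frac\rho2.$$
It follows that the minimizer is $w(0)$ for $\zeta=-1$ and $w(1)$ for $\zeta=1$. Since $P_C(q(\zeta))$ is continuous in $\zeta$, every $t\in[0,1]$ occurs. Together with (3), this proves (8).

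Finally, take $x=D(w_0(0),\dots,w_{n-1}(0),0)\in C$. If the formula is unsatisfiable, every solution has last coordinate $R$, so $d(x)\ge R$. Otherwise some solution has last coordinate $0$. Its other coordinates differ from those of $x$ by at most $\rho$, so $d(x)\le\sqrt n\,\rho\le KR^2$. □

**Theorem 3.2** *Assume $\mathrm P\ne\mathrm{NP}$. Fix a rational matrix $A$ with $m\ge2$ and a polynomial $\pi$. Consider rational standard problems on polytopes $C\subset\mathbb R^n$ given by linear inequalities, together with rational points $x\in C$.*

(i) *For $\theta>1/2$, no polynomial-time algorithm always returns a number $E$ with*
$$d(x)\le E\le2^{\pi(n)}d(x)^\theta.$$

(ii) *For fixed $\gamma,\delta>0$, no polynomial-time algorithm always returns a number $E$ with*
$$\Delta_{\gamma,\delta}(x)\le E\le2^{\pi(n)}\Delta_{\gamma,\delta}(x).$$

*Proof* Apply Lemma 3.2 to an instance of satisfiability, and note that $\log K=O(n^2)$.

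(i) Since $2\theta>1$, we can choose $R=2^{-k}\le1/(2K)$, with $k$ polynomially bounded in $n$, such that $2^{\pi(n+1)}(KR^2)^\theta<R$. Then $E<R$ holds exactly when the formula is satisfiable.

(ii) Fix a rational $c$ with $0<c\le c_\gamma\delta/(c_\gamma+\delta)$. Choose $R$ as above, but now with $2^{\pi(n+1)}\delta K^2R^4<cR^2$. By (5), $E<cR^2$ holds exactly when the formula is satisfiable. □

**Remark 3.2** By (7), the value $\theta=1/2$ is attained in polynomial time, with an absolute constant. Thus it is the exact threshold. Part (i) applies to every estimate, whatever its form. Part (ii) also holds for the general regularizers of [12]: they lie between positive multiples of $\|x-y\|^2$, so (5) persists with other constants.

We turn to the cost of improving on (7) by a prescribed factor. The upper bound combines (6) with two classical devices. These are Maurey's sampling argument [19] and the polyhedral approximation of Dudley [7] and Bronshtein and Ivanov [3].

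**Theorem 3.3** *Assume $(\mathcal H_V)$, let $R\ge10\kappa r$, and put*
$$\tau=\frac{LMr}{\xi^2R^2}.$$
*There is a deterministic $(r,R)$-test of cost 1 if $\tau\le1/6$. If $\tau>1/6$, there is one of cost at most*
$$\min\big\{C_m\tau^{(m-1)/2},\ 2p^{\lceil144\tau^2\rceil}\big\},$$
*where $C_m$ depends only on $m$.*

*Proof* Let $\varepsilon=1/(6\tau)$ and $C_r=\{u\in C:\|u-x\|\le r\}$. Suppose that a finite set $U\subset C_r$ has the following property:
$$\min_{u\in U}\langle V_\lambda(x),u\rangle\le\min_{y\in C_r}\langle V_\lambda(x),y\rangle+\varepsilon Mr\qquad\text{for all }\lambda\in\Lambda.\tag{9}$$
The test evaluates $\Omega_L$ on $U$ and answers "near" exactly when some value is below $\xi^2R^2/(5L)$.

If $d(x)\ge R$, then $d(u)\ge9R/10$ on $U$. Since $c_L=\xi^2/(4L)$, inequality (4) shows that the answer is "far".

If $d(x)\le r$, choose $y_\lambda\in C_r$ and a corresponding $u$ from (9). Then $\|u-y_\lambda\|\le2r$, and (6) gives
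$$\Omega_L(u)\le\langle V_\lambda(x),u-y_\lambda\rangle+2Lr^2+Lr^2\le\varepsilon Mr+3Lr^2\le\Big(\frac16+\frac3{100}\Big)\frac{\xi^2R^2}L.$$
The answer is therefore "near".

It remains to construct $U$. If $\varepsilon\ge1$, take $U=\{x\}$. For $\varepsilon<1$ we give two constructions, each using one call per point of $U$.

*First construction.* Let $s=\lceil4/\varepsilon^2\rceil$. For every average $v$ of $s$ vectors from $V_1(x),\dots,V_p(x)$, with repetitions allowed, put into $U$ a minimizer of $\langle v,\cdot\rangle$ on $C_r$. Then $|U|\le p^s$. If the $s$ indices are sampled independently according to $\lambda$, then $\mathbb E\|v-V_\lambda(x)\|^2\le M^2/s$. Hence some $v$ lies within $\varepsilon M/2$ of $V_\lambda(x)$. Since $C_r$ has diameter at most $2r$, property (9) follows.

*Second construction.* The span $Y$ of the vectors $V_i(x)$ has dimension at most $m$. If $Y=\{0\}$, take $U=\{x\}$. Otherwise put $Q=P_Y(C_r-x)$. Choose a $2r\sqrt\varepsilon$-net of the sphere of radius $2r$ in $Y$, with $O_m(\varepsilon^{-(m-1)/2})$ points. For each net point $z'$, put into $U$ a minimizer of $\|P_Y(u-x)-z'\|^2$ on $C_r$. Its image in $Q$ is $k'=P_Q(z')$.

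Let $v\in Y$ be a unit vector, and let $k$ maximize $\langle v,\cdot\rangle$ on $Q$. The ray from $k$ in direction $v$ meets the sphere at a point $z=k+tv$ with $t\ge r$. For a nearest net point $z'$,
$$t\langle v,k-k'\rangle=\langle z'-k',k-k'\rangle+\langle z-z',k-k'\rangle-\|k-k'\|^2\le\tfrac14\|z-z'\|^2\le\varepsilon r^2.$$
Thus $\langle v,k-k'\rangle\le\varepsilon r$. Taking $v=-V_\lambda(x)/\|V_\lambda(x)\|$ proves (9); the case $V_\lambda(x)=0$ is trivial.

In both constructions the total cost is at most $2|U|$, counting points with multiplicity. □

The matching lower bounds hide a cap of the constraint set, in the manner of Nemirovski and Yudin [17]. Removing the cap creates a solution much closer to $x$.

**Lemma 3.3** *Let $0<r<R\le1/2$ and $0<h\le1$. Suppose that $A$ admits standard operators on $\mathbb R^{n+1}$ with $q_i=(v_i,R)$. Let $\Sigma\subset\mathbb R^n$ be a finite nonempty set of unit vectors such that:*

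(a) *for each $\sigma\in\Sigma$, some $\rho\ge r+R^2/(hr)$ satisfies $\rho\sigma\in\operatorname{conv}\{v_i\}$;*

(b) *for each $a$ with $\|a\|\le1$, at most $\eta|\Sigma|$ vectors $\sigma\in\Sigma$ satisfy $\langle\sigma,a\rangle>1-h$.*

*Then every $(r,R)$-test for standard problems in $\mathbb R^{n+1}$ has cost at least $1/(3\eta)$.*

*Proof* Take $x=0$ and define
$$C_0=\{(a,b):\|a\|\le r,\ 0\le b\le R\},\qquad C_\sigma=\{(a,b)\in C_0:hrb\le R(r-\langle\sigma,a\rangle)\}.$$
All these sets contain $x$ and lie in the unit ball. By (3), every solution on $C_0$ has last coordinate $R$. So $d(0)\ge R$ on $C_0$.

Let $\rho$ be as in (a). For $(a,b)\in C_\sigma$,
$$\langle(\rho\sigma,R)-(r\sigma,0),\,(a,b)-(r\sigma,0)\rangle=-(\rho-r)(r-\langle\sigma,a\rangle)+Rb\le0.$$
Thus $(r\sigma,0)$ is the projection of $(\rho\sigma,R)$ onto $C_\sigma$. So $d(0)\le r$ on $C_\sigma$.

Consider a test of cost $J$, fix its random choices, and run it on $C_0$. If every point returned by the oracle lies in $C_\sigma$, then the run on $C_\sigma$ is identical, because $C_\sigma\subset C_0$. A point $(a,b)\in C_0\setminus C_\sigma$ satisfies $\langle\sigma,a/r\rangle>1-h$. By (b), the runs therefore differ for at most a fraction $J\eta$ of the vectors $\sigma$.

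Averaging over $\sigma$ and the random choices, the probability of answering "far" on $C_\sigma$ is at least $2/3-J\eta$. This probability must be at most $1/3$. □

**Theorem 3.4** *Let $0<r<R$.*

(i) *If $m\ge2$ and $8R^2\le r$, then every $(r,R)$-test for standard problems in $\mathbb R^{m+1}$ has cost at least*
$$c_A\,(r/R^2)^{(m-1)/2},$$
*where $c_A>0$ depends only on $A$.*

(ii) *If $A=I_p$, $p\ge4$ and $6\le r/R^2\le6p^{1/4}$, then in some dimension $O(1+r^2R^{-4}\log p)$ every $(r,R)$-test for standard problems has cost at least*
$$\tfrac13\,p^{\,r^2/(1700R^4)}.$$

*Proof* (i) The assumptions give $r<R<1/8$. By Remark 2.1, we may choose $v_i=(v_i',1/4)\in\mathbb R^{m-1}\times\mathbb R$ with $\|v_i'\|\le1/4$, so that $\operatorname{conv}\{v_i'\}$ contains a ball about the origin whose radius depends only on $A$. The directions of the points of $\operatorname{conv}\{v_i\}$ then contain a fixed cap $Z$ of the unit sphere of $\mathbb R^m$. All these points have norm at least $1/4$.

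Take $h=8R^2/r\le1$. Then $r+R^2/(hr)\le1/4$, so condition (a) of Lemma 3.3 holds for every $\sigma\in Z$. Let $\Sigma$ be a maximal subset of $Z$ with mutual distances at least $2\sqrt{2h}$. The balls of that radius centered at its points cover $Z$. Hence $|\Sigma|\ge c\,h^{-(m-1)/2}$, with $c>0$ depending only on $A$.

If $\|a\|\le1$ and $\langle\sigma,a\rangle>1-h$, then $\|\sigma-a\|^2<2h$. This can hold for at most one $\sigma\in\Sigma$. So (b) holds with $\eta=1/|\Sigma|$, and Lemma 3.3 applies.

(ii) Here $R<1/6$. Put
$$k=\lfloor r^2/(36R^4)\rfloor,\qquad\ell=\lfloor\log_2\sqrt p\rfloor,\qquad n=k\ell.$$
Then $k,\ell\ge1$ and $k2^\ell\le p$. Divide the coordinates of $\mathbb R^n$ into $k$ blocks of length $\ell$. Let $v_1,\dots,v_p$ list, with repetitions, all vectors supported on one block whose entries on that block are $\pm1/(2\sqrt\ell)$.

Take $\Sigma=\{\pm n^{-1/2}\}^n$ and $h=1/2$. Averaging one suitable vector from each block shows that $\sigma/(2\sqrt k)\in\operatorname{conv}\{v_i\}$ for every $\sigma\in\Sigma$. Moreover,
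$$\frac1{2\sqrt k}\ge\frac{3R^2}r\ge r+\frac{2R^2}r,$$
so (a) holds. Hoeffding's inequality gives (b) with $\eta=e^{-n/8}$. Since $k\ge r^2/(72R^4)$ and $\ell\ge\frac14\log_2p$, Lemma 3.3 yields the stated bound. □

**Remark 3.3** For standard problems, $\tau=2r/R^2$. Thus, for fixed $A$ with $m\ge2$ and $8R^2\le r\le R/10$, the optimal cost is
$$\Theta\big((r/R^2)^{(m-1)/2}\big).$$
The exponent depends on the number of criteria and not on the number of facets of the cone. In the range of Theorem 3.4(ii), with $r\le R/10$ and $p$ large, the optimal cost is $p^{\Theta(r^2/R^4)}$.

**Remark 3.4** An estimate satisfying $d\le E\le Kd^\theta$, with $K\ge1$ and $1/2<\theta\le1$, gives an $(r,2Kr^\theta)$-test for every small $r$. By Theorem 3.4(i), such a test needs at least a constant times $r^{-(\theta-1/2)(m-1)}$ calls. So no bounded number of convex minimizations over $C$ can improve the exponent in (7), already for two criteria in $\mathbb R^3$. This conclusion needs no complexity assumption.

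## 4 Application to a vector network equilibrium problem

We use the model of [12, Sect. 4]. Each origin–destination pair $w$ has a set of paths $\mathcal P_w$ and a demand $\hat d_w$. There are $N$ explicitly listed paths in total, and the feasible flows form the set
$$\mathbf H=\Big\{f\in\mathbb R^N_+:\sum_{k\in\mathcal P_w}f_k=\hat d_w\text{ for all }w\Big\}.$$
Let $T^j_k(f)$ be the cost of path $k$ in criterion $j$. We consider (1) with $C=\mathbf H$, whose solutions are $\mathcal G_A$-equilibria by [12, Proposition 4.1]. As in [12], distances refer to the solution set of (1).

The polytopes of Lemma 3.2 are badly shaped, whereas $\mathbf H$ is a product of simplices. This permits an estimate linear in $d$. For $k\in\mathcal P_w$, define the excess cost and the residual
$$g_k(\lambda,f)=V_\lambda(f)_k-\min_{l\in\mathcal P_w}V_\lambda(f)_l,\qquad\Gamma(f)=\min_{\lambda\in\Lambda}\max_k\min\{f_k,\ g_k(\lambda,f)/L\}.$$

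**Theorem 4.1** *Assume $(\mathcal H_V)$ on $\mathbf H$. Then $\Gamma(f)$ can be computed from the path costs at $f$ by at most $N+1$ linear programs, and*
$$\Gamma(f)/\sqrt2\le d(f)\le5\kappa N\,\Gamma(f)\qquad\text{for all }f\in\mathbf H.$$

*Proof* With the empty maximum interpreted as zero,
$$\Gamma(f)=\min_{t\in\{0,f_1,\dots,f_N\}}\max\Big\{t,\ \min_{\lambda\in\Lambda}\max_{k:f_k>t}g_k(\lambda,f)/L\Big\}.$$
Each $g_k$ is a maximum of linear functions of $\lambda$. So each inner minimization is a linear program.

Let $y_\lambda$ be a solution nearest to $f$. If path $k$ is unused by $y_\lambda$, then $f_k\le d(f)$. Otherwise it is cheapest for $V_\lambda(y_\lambda)$, which gives $g_k(\lambda,f)\le\sqrt2Ld(f)$. This proves the first inequality.

Now let $\lambda$ attain $\mu=\Gamma(f)$, and put $J=\{k:g_k(\lambda,f)>L\mu\}$. Each path in $J$ carries flow at most $\mu$. Move this flow to a cheapest path of the same pair, obtaining $f'\in\mathbf H$ with $\|f-f'\|\le2N\mu$.

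Define $z_k=g_k(\lambda,f)$ for $k\notin J$ and $z_k=0$ for $k\in J$. Then $\|z\|\le L\sqrt N\mu$, and $f'$ minimizes $\langle V_\lambda(f)-z,\cdot\rangle$ on $\mathbf H$. Hence
$$\xi\|f'-y_\lambda\|^2\le\langle V_\lambda(f'),f'-y_\lambda\rangle\le\langle V_\lambda(f')-V_\lambda(f)+z,\ f'-y_\lambda\rangle.$$
It follows that $\|f'-y_\lambda\|\le\kappa(2N+\sqrt N)\mu$. The triangle inequality finishes the proof. □

The dependence on the size of the network cannot be removed by any efficient estimate.

**Theorem 4.2** *Assume $\mathrm P\ne\mathrm{NP}$ and fix $K\ge1$. No polynomial-time algorithm always returns a number $E$ with $d(f)\le E\le Kd(f)$. This holds for $A=I_m$, with $m$ part of the input, even when each pair has two parallel arcs and each cost component equals the flow on its arc plus a rational constant.*

*Proof* Take a feasible set cover instance with sets $X_1,\dots,X_m$ and minimum cover size $k^*$. Put $t=1/(2m)$. Introduce one pair $w$ of unit demand for each set and for each element. Let $y_w$ be the flow on its first arc.

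In criterion $i$, give the two arcs the costs $y_w$ and $(1-y_w)+2q_{iw}-1$. A common constant can be added to make all costs nonnegative. For a set $X_j$ and an element $e$, choose
$$q_{ij}=t\,(1-2m^2\mathbf 1_{\{i=j\}}),\qquad q_{ie}=1-m\mathbf 1_{\{e\in X_i\}}.$$
The equilibrium for the weights $\lambda$ has $y_w$ equal to the projection of $\sum_i\lambda_iq_{iw}$ onto $[0,1]$. Let $f$ have first-arc flows $x_j=t$ on the set pairs and $x_e=0$ on the element pairs. The squared distance from $f$ to this equilibrium is $2\|x-y\|^2$.

If $\lambda$ is uniform on a minimum cover, then $y_j=0$ for the sets of that cover, and $y$ agrees with $x$ elsewhere. Thus $\|x-y\|^2=k^*t^2$.

Conversely, let $\lambda$ be arbitrary. If some $y_e\ge1/2$, then $\|x-y\|^2\ge1/4\ge k^*t^2$. Otherwise, each element $e$ satisfies $\sum_{j:e\in X_j}\lambda_j>1/(2m)$. It therefore belongs to a set with $\lambda_j>1/(2m^2)$, and for that set $y_j=0$. These sets form a cover, so again $\|x-y\|^2\ge k^*t^2$.

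We conclude that $d(f)^2=2t^2k^*$. Approximating $k^*$ within any constant factor is NP-hard [5], and the result follows. □

**Remark 4.1** These networks have $\xi=L=1$. By (5), the Moreau–Yosida gap function of the network problem is also NP-hard to approximate within any constant factor, for fixed $\gamma,\delta>0$.

## 5 Conclusions

For strongly monotone Lipschitz vector variational inequalities, the error bounds of [12] remain valid without a common solution of the scalar components. In that generality, the regularized gap function already has the best accuracy exponent attainable in polynomial time, unless P = NP. Its Moreau–Yosida envelope is accurate up to constants but NP-hard to approximate (Theorems 3.1 and 3.2). Theorems 3.3 and 3.4 give the oracle cost of intermediate accuracies.

For networks with strongly monotone Lipschitz path costs, an estimate within a factor $O(\kappa N)$ is efficiently computable, while a constant factor is NP-hard to attain (Theorems 4.1 and 4.2). The best efficient factor as a function of $N$ remains open.
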